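# Deterministic Bounds from Logarithmically Many Scenarios for Two-Stage Stochastic Programs with Sparse Recourse Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic bounds for stochastic programs are commonly obtained by partitioning the support of the random variables, which can require exponentially many cells. We show that this cost is avoidable for a broad class of two-stage problems. The recourse matrix and costs are fixed, each column has at most Δ nonzero entries, and the right hand side is affine in d independent bounded random variables. For fixed Δ, we construct explicitly $2^{\mathrm{poly}(1/\varepsilon)}\log d$ scenarios whose average recourse cost is within εR of its expectation. The scale R is determined by the number of rows, the largest noise amplitude, and bounds on the optimal primal and dual second stage variables. The same scenarios serve every such problem with the given marginal distributions, and no scenario set with this property can be smaller in order than log d. We obtain a deterministic polynomial-time approximation scheme for inventory planning with downward substitutions, and for assemble-to-order systems with bounded bills of materials. The scheme assumes no setup costs, bounded cost ratios, and a bounded ratio of maximum demand to mean demand per row. Mean value bounds from partitions need exponentially many cells on this class.

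## 1 Introduction

A two-stage stochastic program with many random variables must almost always be replaced by one with a manageable number of scenarios. Monte Carlo sampling copes well with dimension, but its guarantees are statistical. Partitioning the support gives bounds that hold with certainty, but they weaken as the dimension grows.

Gose and Denton [1] asked whether the deterministic approach can be made competitive. Their sequential bounding algorithm combines partitioning with restricted recourse and with bounds on the optimal second stage primal and dual variables. On an inventory problem with downward substitutions, their best variant left gaps of at most 2.5% with 5 products, and of up to 17.9% with 25 products. This raises a basic question. Can bounds on the second stage variables yield deterministic guarantees at a cost polynomial in the dimension?

In this article, we give a positive answer, for every fixed accuracy, when each recourse variable appears in a bounded number of constraints and the right hand side is driven by independent bounded random variables. Accuracy is measured on a scale set by the variable bounds and the noise amplitude. A constraint may contain any number of variables, as it does when every product can replace every lower grade. The method is to solve the ordinary deterministic equivalent on one explicit scenario set, whose size is logarithmic in the number of random variables.

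The proof uses the devices of [1] in a different way. We restrict the recourse by capacities chosen so that almost every dual constraint is violated only rarely. In place of worst-case ranges for the dual variables, we study which combinations of their values are improbable. All of these are explained by a list of linear length, however many columns there are. As a result, the recourse cost lies between two smooth functions with nearly equal means, and the scenario set integrates both accurately.

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the scenario set, the main theorem, and two lower bounds. Section 5 proves the theorem. Section 6 treats inventory planning, and Section 7 concludes.

## 2 Literature Review

Refinement of the Jensen and Edmundson–Madansky bounds by partitioning is due to [2]. Error bounds that use bounds on the decision variables were developed in [3], and restricted recourse bounds in [4]. These are combined in [1]. A recent survey of guaranteed bounds is [5].

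Two-stage problems with independent data are #P-hard in general [6, 7]. Polynomial algorithms exist when the dimension of the random vector and the number of second stage constraints are both fixed [8]. In high dimension, polynomial guarantees are known for sampling [9, 10]. Deterministic scenario sets are often built by moment matching [11] or quasi-Monte Carlo methods. The analysis of the latter in [12] relies on the integrand having low effective dimension, which we do not assume.

Three lines of work in computer science are close to ours. First, local algorithms approximate packing and covering programs by sums of local terms [13]. These terms involve boundedly many variables when both rows and columns are sparse, so dense rows are the main difficulty here. Second, sparse subgraphs can nearly preserve the expected size of a maximum matching [14, 15]. The analysis in [15] exploits the fact that each vertex is correlated with few others, and Proposition 3 is in that spirit. Third, building on [16], it is shown in [17] that small linear and semidefinite formulations cannot, in a robust sense, separate distributions of bounded independence. The order of independence needed there is at least logarithmic in the formulation size, and such distributions have superpolynomial support.

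Our scenario set is assembled from known tools. Hashing combined with Lindeberg's replacement method appears in [18], sums of vectors of bounded independence in [19], and small-bias sets in [20, 21]. Our cumulant estimate uses Appell polynomials [22] and extends a third moment estimate familiar from [23].

The contribution of this article is the approximation theorem and the two-sided bound on the recourse cost behind it. To our knowledge, no deterministic polynomial-time approximation scheme was known for the class in Section 6, even for downward substitution with general substitution costs.

## 3 Two-stage Stochastic Linear Program

We consider

$$z^*=\min_{x\in X}\ z(x),\qquad z(x)=cx+E[Q(x,\xi)], \tag{1}$$

where

$$Q(x,\xi)=\min\{qy:\ Wy=h^0(x)+H(x)\xi,\ y\ge 0\}. \tag{2}$$

The $m\times n$ matrix $W$ and the row vector $q$ are deterministic. The vector $h^0(x)$ and the $m\times d$ matrix $H(x)$ are affine in $x$, so both the right hand side and the technology matrix may be random. The components $\xi_1,\dots,\xi_d$, with $d\ge2$, are independent and take values in $[0,1]$. Their quantile functions $F_k^{-1}$ are arbitrary.

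Write $W_j$ for column $j$ and $I_j\neq\emptyset$ for the set of rows in which it is nonzero. The dual of Equation (2) maximizes $\pi(h^0(x)+H(x)\xi)$ subject to $\pi W\le q$.

**Assumption 1.** For some $\Delta\ge2$, every column has $|I_j|\le\Delta$. The columns are scaled so that $|W_{ij}|\le1$.

**Assumption 2 (at $x$).** There are numbers $D>0$ and $B_1,\dots,B_m$ such that, for every $\xi\in[0,1]^d$, Equation (2) has optimal primal and dual solutions with

$$\sum_{j:\,i\in I_j}y_j\le B_i,\qquad |\pi_i|\le D,\qquad i=1,\dots,m.$$

We call the sum on the left the *activity* of row $i$. Let $w>0$ bound the sum of the absolute entries in every row and every column of $H(x)$. All of these bounds may depend on $x$. Errors are measured against

$$R(x)=D\Big(mw+\sum_{i=1}^mB_i\Big). \tag{3}$$

This is a price multiplied by a total volume. In Section 6 it is at most a constant multiple of $z(x)$.

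## 4 Bounding with a Universal Scenario Set

We use the following result of [20, 21]. For all positive integers $N$ and $a$, there is a multiset of at most $2^{O(a)}N$ vectors in $\mathbb F_2^N$ on which $(-1)^{f}$ has average at most $2^{-a}$ in absolute value, for every nonzero linear form $f$. It can be constructed deterministically in time polynomial in $N$ and $2^a$. Such a multiset is called $2^{-a}$-biased.

**Algorithm 1** Scenario generation, with integer parameters $K$ and $a$

1. Let $\ell=\lceil\log_2d\rceil$, and choose distinct labels $v_1,\dots,v_d\in\mathbb F_2^\ell$. Construct a $2^{-a}$-biased multiset $\mathcal Z$ of binary $a\times\ell$ matrices. Identify $\mathbb F_2^a$ with the field of $2^a$ elements.
2. Cut $[0,1]$ into consecutive intervals of lengths $2^{-K}\binom Ks$, for $s=0,\dots,K$. Let $\mu_s$ be their midpoints.
3. For every $Z\in\mathcal Z$ and every $K$-tuple $(p_1,\dots,p_K)$ of polynomials of degree at most three over the field, form the point $u=(\mu_{s_1},\dots,\mu_{s_d})$. Here $s_k$ counts the indices $t$ for which the first bit of $p_t(Zv_k)$ is 1.
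4. Return the multiset $\mathcal P$ of these points, and the equally likely scenarios $\xi(u)=(F_k^{-1}(u_k))_{k=1}^d$.

There are $\nu=|\mathcal P|\le2^{O(aK)}\log d$ scenarios. Write $E_{\mathcal P}$ for the average over $\mathcal P$, and define

$$\hat z(x)=cx+E_{\mathcal P}[Q(x,\xi(u))].$$

**Theorem 1.** *For every $\Delta\ge 2$ there is a constant $C$ with the following property. Given $0<\varepsilon\le1/2$, the parameters of Algorithm 1 can be chosen from $\varepsilon$ and $\Delta$ alone so that*

$$\nu\le2^{(1/\varepsilon)^C}\log d$$

*and, for every problem of the form (1)–(2) satisfying Assumption 1 and every $x$ satisfying Assumption 2,*

$$|\hat z(x)-z(x)|\le\varepsilon R(x).$$

*Proof.* See Section 5. □

The points $\mathcal P$ do not depend on the problem data or the distributions. In particular, the number of columns plays no role.

**Corollary 1.** *Suppose Assumption 1 holds, and Assumption 2 holds with $R(x)\le\bar R$ at every $x\in X$. If $\hat x$ minimizes $\hat z$ over $X$, then*

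$$\hat z(\hat x)-\varepsilon\bar R\ \le\ z^*\ \le\ z(\hat x)\ \le\ \hat z(\hat x)+\varepsilon\bar R.$$

*Suppose also that $X$ is given by linear inequalities, the data are rational, and the quantiles are rational and computable in polynomial time. Then, for fixed $\Delta$, these bounds can be computed deterministically in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* The inequalities follow from Theorem 1. Minimizing $\hat z$ is a linear program with $\nu$ copies of the second stage. □

The next proposition shows that a universal scenario set needs both the factor $\log d$ and the sparsity of the columns.

**Proposition 1.** *Let $\xi$ be uniform on $\{0,1\}^d$, and consider any $\nu$ scenarios with any probabilities.*

*(a) If the scenarios lie in $[0,1]^d$ and $4^\nu\le d/2$, then their error is at least $R/12$ on some problem satisfying Assumptions 1 and 2 with $\Delta=2$.*

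*(b) If the scenarios lie in $\{0,1\}^d$ and $\nu\le e^{d/8}/4$, then their error is at least $R/28$ on some problem satisfying Assumptions 1 and 2 with $\Delta=d$.*

*Proof.* See Appendix A. □

## 5 Methods for Bounding the Recourse Cost

Fix $x$. Throughout this section and Appendix C, the letter $C$ denotes a positive constant that depends only on $\Delta$ and may change from line to line. By rescaling $\varepsilon$, it suffices to prove an error bound of $C\varepsilon R(x)$ when $1/\varepsilon\ge2$ is an integer. Unmarked norms are Euclidean, and $U$ is uniform on $[0,1]^d$.

### 5.1 Normalization

Divide the right hand side and $y$ by $w$, and divide $q$ and $\pi$ by $D$. Then split row $i$ into $b_i=\lfloor B_i/w\rfloor+1$ copies as follows.

- Each copy receives the right hand side $h^0_i/b_i$, and the first copy also receives $(H\xi)_i$.
- Column $j$ is replaced by one column, with the same entries and cost, for each way of choosing a copy of every row in $I_j$.
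- Columns of zero cost, with entries $+1$ and $-1$, allow transfers in both directions between the first copy and each other copy.

Divide each $y_j$ from Assumption 2 equally among its copies. Transfers of size $|(H\xi)_i|/b_i\le1/b_i$ then restore feasibility, and every row has activity at most 2. Assigning $\pi_i$ to every copy of row $i$ gives a feasible dual solution with the same objective value. Both solutions are therefore optimal, and splitting does not change the optimal value.

The new problem satisfies Assumption 1 and has at most $R(x)/(Dw)$ rows. We again denote their number by $m$. We may thus assume

$$D=w=1,\qquad B_i=2,$$

and must prove an error bound of $C\varepsilon m$.

Let $\mathcal H=h^0+H[0,1]^d$, and let $V(h)$ be the optimal recourse cost for right hand side $h$. For $h\in\mathcal H$ we have $|h_i|\le2$ and $|V(h)|\le2m$. The dual bounds make $V$ 1-Lipschitz on $\mathcal H$ in the $\ell_1$ norm. The bounds on row and column sums give $\|H\|\le1$.

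We next smooth the quantile functions. Extend $F_k^{-1}$ by 0 to the left of $(0,1)$ and by 1 to the right, and set

$$\varphi_k(s)=\frac1\varepsilon\int_{s-\varepsilon}^{s}F_k^{-1}(t)\,dt,\qquad h(u)=h^0+H\big(\varphi_k(u_k)\big)_{k=1}^d .$$

Each $\varphi_k$ is $(1/\varepsilon)$-Lipschitz and lies between $F_k^{-1}(s-\varepsilon)$ and $F_k^{-1}(s)$. If a random $u_k$ can be coupled with $U_k$ so that $|u_k-U_k|\le\varepsilon$, then

$$E|F_k^{-1}(u_k)-\varphi_k(u_k)|\le E\big[F_k^{-1}(U_k+\varepsilon)-F_k^{-1}(U_k-2\varepsilon)\big]\le3\varepsilon .$$

In Algorithm 1 each $s_k$ is binomial, and each interval has length at most $K^{-1/2}$. Such a coupling therefore exists when $K\ge\varepsilon^{-2}$. Since $\sum_{i,k}|H_{ik}|\le m$, replacing every $F_k^{-1}$ by $\varphi_k$ changes the expectation and the scenario average by at most $3\varepsilon m$ each. It remains to prove

$$\big|E_{\mathcal P}V(h(u))-E\,V(h(U))\big|\le C\varepsilon m. \tag{4}$$

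### 5.2 Smooth Value Functions

Call a $C^3$ function $\Gamma:\mathbb R^m\to\mathbb R$ *$L$-tame* if, for all $\pi$:

1. $\nabla^2\Gamma(\pi)\succeq I/L$, and $|\partial_i\Gamma(0)|\le L$ for every $i$;
2. $|\partial_i\partial_j\Gamma(\pi)|\le\bar A_{ij}$, where $\bar A$ does not depend on $\pi$ and has row sums at most $L$;
3. $\sum_{j,k}|\partial_i\partial_j\partial_k\Gamma(\pi)|\le L$ for every $i$.

The *value function* of $\Gamma$ is $G(h)=\max_\pi\{\pi h-\Gamma(\pi)\}$.

**Proposition 2.** *Let $L\ge1/\varepsilon$ and $0<\delta\le\varepsilon$. Run Algorithm 1 with*

$$K=\lceil(14L^7/\delta)^2\rceil,\qquad a=4r+4,\qquad r=\lceil L^2\ln(6L^3/\delta)\rceil .$$

*Then the value function of every $L$-tame function satisfies*

$$|E_{\mathcal P}G(h(u))-E\,G(h(U))|\le\delta m .$$

*Proof.* See Appendix B. □

### 5.3 Rare Patterns

For a random vector $Y=(Y_\alpha)$ and a set $S$ of indices, write $Y^S=\prod_{\alpha\in S}Y_\alpha$. We say that $Y$ has *Poincaré constant* $\sigma$ if $\operatorname{Var}g(Y)\le\sigma E\|\nabla g(Y)\|^2$ for all polynomials $g$.

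**Proposition 3.** *Let $\sigma\ge1$ and $0<\beta\le1/2$. There is a number $\tau\in[(\beta/\sigma)^C,\,1/2]$, depending only on $\sigma$, $\beta$ and $\Delta$, with the following property. For every finite random vector $Y$ with entries in $[0,1]$ and Poincaré constant $\sigma$, there is a family $\mathcal F$ of nonempty index sets of size at most $\Delta$ such that:*

*(a) every $S$ with $|S|\le\Delta$ and $EY^S<\tau$ contains a member of $\mathcal F$;*

*(b) every index belongs to at most $\Delta/\tau$ members of $\mathcal F$;*

*(c) $\sum_{S\in\mathcal F:\,\alpha\in S}EY^S\le\Delta\beta$ for every index $\alpha$.*

*Proof.* See Appendix C. □

We will apply this to smooth indicators of the values of the dual variables. Let $\hat s$ denote the projection of $s$ onto $[-1,1]$, applied componentwise to vectors. For each $t$ in the grid $\{-1,-1+\varepsilon,\dots,1\}$, choose a smooth $f_t:\mathbb R\to[0,1]$ with

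$$f_t(s)=1\ \text{ if }|\hat s-t|\le\varepsilon/2,\qquad f_t(s)=0\ \text{ if }|\hat s-t|\ge\varepsilon,$$

and with $|f_t^{(k)}|\le C\varepsilon^{-k}$ for $k\le3$. At most two of the derivatives $f_t'$ are nonzero at any point.

Suppose $u\mapsto\pi(u)$ is $\varepsilon^{-2}$-Lipschitz. Then the vector

$$Y_{(i,t)}=f_t(\pi_i(U)) \tag{5}$$

is a $C\varepsilon^{-3}$-Lipschitz function of $U$. The Poincaré inequality on the cube states that $\operatorname{Var}g(U)\le E\|\nabla g(U)\|^2$ for Lipschitz $g$. By the chain rule, $Y$ has Poincaré constant $\sigma=C\varepsilon^{-6}$.

Fix the number $\tau$ that Proposition 3 gives for this $\sigma$ and $\beta=\varepsilon^2$. Then $\tau\ge\varepsilon^C$, and $\tau$ is determined before the map $\pi(\cdot)$ is chosen.

### 5.4 An Upper Bound from Restricted Recourse

Let $\psi$ be the convolution of $[s-\varepsilon/2]^+$ with a fixed smooth symmetric density, rescaled to have support $[-\varepsilon/2,\varepsilon/2]$. Then $\psi$ is convex and vanishes for $s\le0$, and $\psi(s)\ge[s-\varepsilon]^+$. Also $0\le\psi'\le1$, with $\psi'(s)=1$ for $s\ge\varepsilon$, and $|\psi''|,|\psi'''|\le C\varepsilon^{-2}$.

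Put $\Lambda=12\Delta/(\varepsilon^2\tau)$. Call $\lambda\in\mathbb R^n_+$ *admissible* if $\sum_{j:\,i\in I_j}\lambda_j\le\Lambda$ for every row $i$. Call a row *saturated* if equality holds. Define

$$\Gamma_\lambda(\pi)=\frac\varepsilon2\|\pi\|^2+(\Lambda+3)\sum_i\big[\psi(\pi_i-1)+\psi(-\pi_i-1)\big]+\sum_j\lambda_j\psi(\pi W_j-q_j),$$

and let $G_\lambda$ be its value function. This is a smoothed dual of the recourse problem with elastic constraints and the restriction $y\le\lambda$.

Let $h\in\mathcal H$. At the dual solution from Assumption 2, every $\psi$ term vanishes. Hence

$$V(h)\le G_\lambda(h)+\varepsilon m/2. \tag{6}$$

Since $(\pi-\hat\pi)h\le2\sum_i[|\pi_i|-1]^+$, we also have

$$\pi h-\Gamma_\lambda(\pi)\le\hat\pi h+2\varepsilon m\qquad\text{for all }\pi\in\mathbb R^m. \tag{7}$$

In particular, $|G_\lambda|\le3m$ on $\mathcal H$.

The maximizer defining $G_\lambda(h)$ is unique and continuous in $(\lambda,h)$, and the admissible set is compact. Choose an admissible $\lambda$ that minimizes

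$$E\,G_\lambda(h(U))+\frac{\varepsilon\tau}2\sum_j\lambda_j. \tag{8}$$

Write $\Gamma$ and $G$ for the resulting functions, and $\pi(u)$ for the maximizer at $h(u)$.

**Proposition 4.** *The map $\pi(\cdot)$ is $\varepsilon^{-2}$-Lipschitz, and $|\pi_i(u)|\le1+\varepsilon$ for all $i$ and $u$. At most $\varepsilon m$ rows are saturated. Every column $j$ that meets no saturated row satisfies*

$$P\{\pi(U)W_j-q_j\ge2\varepsilon\}\le\tau/2 .$$

*Proof.* Strong convexity makes the maximizer $(1/\varepsilon)$-Lipschitz in $h$, and $h(\cdot)$ is $(1/\varepsilon)$-Lipschitz. At the maximizer, $\partial_i\Gamma=h_i\in[-2,2]$. If $\pi_i\ge1+\varepsilon$, then $\partial_i\Gamma\ge(\Lambda+3)-\Lambda=3$, which is impossible. The case $\pi_i\le-1-\varepsilon$ is symmetric.

Comparing the minimum of (8) with its value at $\lambda=0$ gives $\sum_j\lambda_j\le12m/(\varepsilon\tau)$. So at most $\Delta\sum_j\lambda_j/\Lambda\le\varepsilon m$ rows are saturated.

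If column $j$ meets no saturated row, then $\lambda_j$ can be increased. The derivative of (8) in that direction is therefore nonnegative. By the envelope theorem, this says that $E\,\psi(\pi(U)W_j-q_j)\le\varepsilon\tau/2$. Markov's inequality completes the proof. □

### 5.5 A Lower Bound from the Dual Variables

Proposition 4 controls one column at a time. This is not yet enough, because a row can meet arbitrarily many columns, and the recourse can select whichever ones are violated. Proposition 3 lets us control them simultaneously.

Apply Proposition 3 to the vector in Equation (5), and define

$$\Theta(\pi)=\sum_{S\in\mathcal F}\ \prod_{(i,t)\in S}f_t(\pi_i)\ \ge 0.$$

There are at most $3m/\varepsilon$ indices $(i,t)$. Part (c) therefore gives

$$E\,\Theta(\pi(U))\le3\Delta\varepsilon m. \tag{9}$$

**Proposition 5.** *For every $h\in\mathcal H$ and every $\pi\in\mathbb R^m$,*

$$V(h)\ge\hat\pi h-C\big(\varepsilon m+\Theta(\pi)\big).$$

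*Proof.* Let $y$ and $\pi^*$ be the solutions from Assumption 2. Then

$$V(h)=\hat\pi h-\sum_jy_j(\hat\pi W_j-q_j). \tag{10}$$

For each row choose a grid point $t_i$ within $\varepsilon/2$ of $\hat\pi_i$, so that $f_{t_i}(\pi_i)=1$. Call a row *bad* if it is saturated, or if it occurs in a member of $\mathcal F$ contained in $\{(i,t_i):1\le i\le m\}$. Each such member contributes 1 to $\Theta(\pi)$. There are thus at most $\varepsilon m+\Delta\Theta(\pi)$ bad rows.

Every column satisfies $\hat\pi W_j-q_j\le(\hat\pi-\pi^*)W_j\le2\Delta$, and every row has activity at most 2. So the columns meeting bad rows contribute at most $4\Delta(\varepsilon m+\Delta\Theta(\pi))$ to the sum in Equation (10).

Now suppose column $j$ meets no bad row. The set $S=\{(i,t_i):i\in I_j\}$ contains no member of $\mathcal F$. By Proposition 3(a),

$$P\{Y^S>0\}\ge EY^S\ge\tau .$$

By Proposition 4, there is then a point $u$ at which both $Y^S>0$ and $\pi(u)W_j-q_j<2\varepsilon$. At this point, for every $i\in I_j$,

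$$|\pi_i(u)-\hat\pi_i|\le|\pi_i(u)-\hat\pi_i(u)|+|\hat\pi_i(u)-t_i|+|t_i-\hat\pi_i|\le3\varepsilon .$$

Hence $\hat\pi W_j-q_j\le(2+3\Delta)\varepsilon$. Since $\sum_jy_j\le2m$, these columns contribute at most $C\varepsilon m$. □

### 5.6 Proof of Theorem 1

By Proposition 3(b), each variable $\pi_i$ occurs in at most $3\Delta/(\varepsilon\tau)$ terms of $\Theta$. Each term involves at most $\Delta$ variables, and its derivatives of order at most three are bounded by $C\varepsilon^{-3}$. Thus $\|\nabla^2\Theta\|\le C/(\varepsilon^4\tau)$.

Take $\eta=\varepsilon^5\tau/C\le 1$, with $C$ large enough that $\eta\|\nabla^2\Theta\|\le\varepsilon/2$, and put

$$\Gamma'=\Gamma+\eta\Theta .$$

Both $\Gamma$ and $\Gamma'$ are $(\varepsilon/2)$-strongly convex. Apart from the quadratic, each is a weighted sum of functions of at most $\Delta$ variables, whose derivatives of orders one to three are bounded by $C\varepsilon^{-3}$. The terms containing any one variable have total weight at most $C\Lambda$. Both functions are therefore $L$-tame with $L=\varepsilon^{-C}$.

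Let $G'$ be the value function of $\Gamma'$, and define

$$\Phi(h)=\frac{G(h)-G'(h)}{\eta}.$$

Let $\pi$ and $\pi'$ be the maximizers for $G(h)$ and $G'(h)$. Substituting each into the other problem gives

$$\Theta(\pi')\le\Phi(h)\le\Theta(\pi). \tag{11}$$

Equation (7) gives $\hat\pi'h\ge G'(h)-2\varepsilon m$, and $G'\ge G-\Phi$. Apply Proposition 5 to $\pi'$ and use the left inequality in (11). Together with Equation (6), this yields

$$G(h)-C\big(\varepsilon m+\Phi(h)\big)\ \le\ V(h)\ \le\ G(h)+\varepsilon m\qquad\text{for every }h\in\mathcal H. \tag{12}$$

By Equation (9) and the right inequality in (11), $E\,\Phi(h(U))\le3\Delta\varepsilon m$.

Now apply Proposition 2 to both $G$ and $G'$ with $\delta=\varepsilon\eta$. We obtain

$$|E_{\mathcal P}G(h(u))-E\,G(h(U))|\le\varepsilon m,\qquad E_{\mathcal P}\Phi(h(u))\le(3\Delta+2)\varepsilon m .$$

Averaging Equation (12) shows that $E_{\mathcal P}V(h(u))$ and $E\,V(h(U))$ both lie within $C\varepsilon m$ of $E\,G(h(U))$. This proves Equation (4).

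Finally, $L$ and $\delta$ depend only on $\varepsilon$ and $\Delta$. They give $\varepsilon^{-2}\le K\le\varepsilon^{-C}$ and $a\le\varepsilon^{-C}$, and the bound on $\nu$ follows. □

## 6 Inventory Planning with Downward Substitutions

We use a model that contains the test problem of [1]. In the first stage, quantities $x_i\ge0$ of several resources are produced at unit costs $c_i$, possibly with setup costs. Independent product demands $\zeta_j\in[0,w]$ are then observed.

A recourse option $e$ uses one unit of each of between 1 and $\Delta-1$ resources, and delivers one unit of one product at cost $s_e$. Unused resources incur holding costs $g_i$, and unmet demands incur penalties $p_j$. All costs are nonnegative. There is one balance equation for each resource and each product, $m$ in total.

Downward substitution with arbitrary substitution costs has $\Delta=2$. Larger $\Delta$ covers assemble-to-order systems, including those with alternative bills of materials.

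Let $c_{\min}>0$ be the smallest of the $c_i$ and $p_j$, and let $c_{\max}$ be the largest of the $g_i$ and $p_j$. Suppose that, for some $\kappa\ge1$,

$$c_{\max}\le\kappa\,c_{\min},\qquad mw\le\kappa\sum_jE\zeta_j. \tag{13}$$

**Corollary 2.** *Fix $\Delta$, assume Equation (13), and let $0<\varepsilon\le1/2$. Algorithm 1 gives $2^{\mathrm{poly}(\kappa/\varepsilon)}\log d$ scenarios such that $|\hat z(x)-z(x)|\le\varepsilon z(x)$ for every first stage decision. A minimizer $\hat x$ of $\hat z$ satisfies*

$$\frac{\hat z(\hat x)}{1+\varepsilon}\le z^*\le z(\hat x)\le\frac{\hat z(\hat x)}{1-\varepsilon}.$$

*Without setup costs, and with data as in Corollary 1, this is a deterministic polynomial-time approximation scheme for fixed $\Delta$ and $\kappa$.*

*Proof.* The activity of a resource row is $x_i$, and that of a product row is at most $w$.

Every feasible dual variable is at most $c_{\max}$. In an optimal dual solution, raise each component below $-(\Delta-1)c_{\max}$ to that level. A constraint containing a raised component then has a nonpositive left side, so feasibility is preserved. The objective does not decrease, because the right hand side is nonnegative. Assumption 2 therefore holds with

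$$R(x)\le\Delta c_{\max}\Big(2mw+\sum_ix_i\Big).$$

Production costs give $z(x)\ge c_{\min}\sum_ix_i$. Total unmet demand is at least $\sum_j\zeta_j-\sum_ix_i$, so also $z(x)\ge c_{\min}\sum_jE\zeta_j$. Hence $R(x)\le3\Delta\kappa^2z(x)$. Apply Theorem 1 with accuracy $\varepsilon/(3\Delta\kappa^2)$. □

With setup costs the bounds remain valid. The scenario problem is then a mixed integer program with the original binary variables.

The lower bound in sequential bounding is the optimal value of the partitioned mean value problem, which has one scenario at the conditional mean of each cell. It admits no comparable guarantee, whatever the shape of the cells.

**Proposition 6.** *For every $N$ there is a downward substitution problem with $N$ products, uniform demands, no setup costs and $\kappa=4$ with the following property. Any partition whose mean value problem has optimal value at least $0.9z^*$ has at least $e^{0.06N}$ cells.*

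*Proof.* See Appendix D. □

## 7 Conclusions

For fixed recourse with sparse columns and independent bounded noise, bounds on the second stage variables do yield deterministic guarantees in high dimension. At fixed accuracy on the scale $R$, logarithmically many explicit scenarios suffice, and this order is optimal for a universal set. On the inventory problems of Section 6, the mean value bound can require exponentially many cells.

The result is theoretical. The factor $2^{(1/\varepsilon)^C}$ in our proof is far too large for computation, and we have conducted no experiments. The scale $R$ charges the largest noise amplitude to every row and uses worst-case variable bounds. The guarantee is therefore weak when demands have very different sizes, or when those bounds grow with the dimension, as they can in appointment scheduling. Random recourse costs and random recourse matrices are not covered.

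Two questions for future research are whether the dependence on $1/\varepsilon$ can be made polynomial, and whether $mw$ can be replaced by the sum of the individual noise amplitudes.

## A Proof of Proposition 1

(a) Cut $[0,1]$ into four equal intervals, and classify the coordinates by the interval they occupy in each scenario. There are at most $4^\nu\le d/2$ classes. We can therefore choose $m\ge d/4$ disjoint pairs $(k,l)$ with $|\xi_k-\xi_l|\le1/4$ in every scenario.

Give each pair a row $y^+-y^-=\xi_k-\xi_l$ with cost $y^++y^-$. Then $D=1$, $w=2$ and $B_i=1$, so $R=3m$. The expected cost is $m/2$, and every scenario costs at most $m/4$.

(b) Use the right hand side $2\xi-\mathbf 1$. Include each positive and negative unit vector as a column of cost 1. For each scenario $\xi^s$, include the column $2\xi^s-\mathbf 1$ with cost $d/2$.

The optimal cost lies in $[0,d]$ on the whole cube. At an optimum, the scenario columns thus have total value at most 2, and the unit columns of any row have total value at most 3. Hence $D=1$, $w=2$ and $B_i=5$, so $R=7d$.

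Every scenario costs at most $d/2$. By Hoeffding's inequality, $\pi=(2\xi-\mathbf 1)^\top$ is dual feasible with probability at least $1-\nu e^{-d/8}\ge3/4$, and its objective value is $d$. The expected cost is therefore at least $3d/4$. □

## B Proof of Proposition 2

Here all vectors are columns. The gradient $\nabla G$ is the inverse of the map $\nabla\Gamma$, and it is $L$-Lipschitz.

*The signs.* Draw $Z,p_1,\dots,p_K$ uniformly and independently. Say that distinct indices $k,l$ *collide* if $Zv_k=Zv_l$. This has probability

$$2^{-a}\sum_{b\in\mathbb F_2^a}E(-1)^{b^\top Z(v_k-v_l)}\le2^{1-a}=2^{-4r-3}=:\gamma .$$

Round $t$ assigns to index $k$ a sign determined by the first bit of $p_t(Zv_k)$. Given $Z$, the rounds are independent. Within a round, colliding indices have equal signs. Any set of at most four pairwise noncolliding indices has independent uniform signs, by polynomial interpolation.

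We replace the rounds, one at a time, by fully independent signs. Condition on $Z$ and on all rounds but the one being replaced, and let $\chi\in\{-1,1\}^d$ be the signs of that round. Consecutive midpoints differ by at most $K^{-1/2}$, and each $\varphi_k$ is $L$-Lipschitz. Hence

$$h(u)=\bar h+g,\qquad g=H(\rho_k\chi_k)_{k=1}^d,\qquad|\rho_k|\le\rho:=L/\sqrt K,$$

where $\bar h$ and the $\rho_k$ do not depend on $\chi$. The row sums of $H$ give $\|g\|\le\rho\sqrt m$.

*An approximate inverse Hessian.* Let $\pi=\nabla G(\bar h)$ and $A=\nabla^2\Gamma(\pi)$, so that $I/L\preceq A\preceq LI$. Put

$$M=\frac1L\sum_{k=0}^{r-1}(I-A/L)^k,\qquad\bar M=\sum_{k=0}^{r-1}(I+\bar A/L)^k .$$

Then $\|M\|\le L$ and $\|I-AM\|\le\theta:=e^{-r/L^2}$. Also $|M_{ij}|\le\bar M_{ij}$, and $\bar M$ has row sums at most $2^r$. The matrix $\bar M$ does not depend on $Z$ or on any round.

*A second order expansion.* For any vector $v$ and at any point, the Cauchy–Schwarz inequality, the symmetry of third derivatives and the third tameness condition give

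$$\sum_i\Big(\sum_{j,k}\partial_{ijk}\Gamma\,v_jv_k\Big)^2\le L\sum_{i,j,k}|\partial_{ijk}\Gamma|\,\frac{v_j^4+v_k^4}2\le L^2\|v\|_4^4 .$$

Taylor's formula then gives $\|\nabla\Gamma(\pi+v)-\bar h-Av\|\le L\|v\|_4^2$. Take $v=sMg$ with $0\le s\le1$, and use the Lipschitz property of $\nabla G$:

$$\|\nabla G(\bar h+sg)-\pi-sMg\|\le L\|\bar h+sg-\nabla\Gamma(\pi+sMg)\|\le L\theta\|g\|+L^2\|Mg\|_4^2 .$$

Taking the inner product with $g$ and integrating over $s$, we obtain

$$\Big|G(\bar h+g)-G(\bar h)-\pi^\top g-\tfrac12g^\top Mg\Big|\le L\theta\rho^2m+L^2\rho\sqrt m\,\|Mg\|_4^2. \tag{14}$$

*Moments.* The linear term has mean zero under both laws of $\chi$. Let $|H|$ be the matrix of absolute entries of $H$. The two means of the quadratic term differ by at most

$$\rho^2\sum_{k,l\text{ colliding}}\big(|H|^\top\bar M|H|\big)_{kl}.$$

This bound depends only on $Z$. The entries of $|H|^\top\bar M|H|$ sum to at most $2^rm$, so its average is at most $\gamma2^r\rho^2m\le\theta\rho^2m$.

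Each row of $MH$ has norm at most $L$. For independent signs, it follows that $E(Mg)_i^4\le3L^4\rho^4$. For the signs of Algorithm 1, expand the fourth power as a sum over quadruples of indices. A quadruple without a collision has the same mean as for independent signs. For the other quadruples, the mean of the product of signs changes by at most 1.

Bound the coefficients of those quadruples using the fixed matrix $\bar M|H|$, whose row sums are at most $2^r$. A given quadruple contains a collision with probability at most $6\gamma$. After averaging over $Z$,

$$E(Mg)_i^4\le3L^4\rho^4+6\gamma2^{4r}\rho^4\le4L^4\rho^4 .$$

Under either law, therefore, $E\|Mg\|_4^2\le2L^2\rho^2\sqrt m$.

*Summation.* By Equation (14), one replacement changes the mean of $G$ by at most $\rho^2m(\theta+2L\theta+4L^4\rho)$. Since $K\rho^2=L^2$, all $K$ replacements change it by at most

$$m\big(3L^3\theta+4L^7/\sqrt K\big).$$

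After the replacements, the coordinates of $u$ are independent. They can be coupled with $U$ so that $|u_k-U_k|\le K^{-1/2}$ for every $k$, which gives $\|h(u)-h(U)\|\le L\sqrt{m/K}$. On the convex set $\mathcal H$,

$$\|\nabla G(h)\|\le L\|h-\nabla\Gamma(0)\|\le3L^2\sqrt m .$$

Passing from $u$ to $U$ thus costs at most $3L^3m/\sqrt K$. The total error is at most $m(3L^3\theta+7L^7/\sqrt K)\le\delta m$. □

## C Proof of Proposition 3

For a set $T$ of indices, write $\partial_T=\prod_{\alpha\in T}\partial/\partial t_\alpha$. Define the joint cumulant and the Appell polynomial by

$$\operatorname{cum}(T)=\partial_T\log Ee^{t\cdot Y}\Big|_{t=0},\qquad A_T(y)=\partial_T\frac{e^{t\cdot y}}{Ee^{t\cdot Y}}\Big|_{t=0}.$$

Differentiating these definitions gives three facts.

- $A_\emptyset=1$, and $EA_T(Y)=0$ for $T\ne\emptyset$.
- $\partial A_T/\partial y_\alpha$ equals $A_{T\setminus\{\alpha\}}$ if $\alpha\in T$, and is zero otherwise.
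- $E[Y_\alpha A_T(Y)]=\operatorname{cum}(T\cup\{\alpha\})$ for $\alpha\notin T$.

*Few cumulants are large.* For any coefficients $c_T$,

$$E\Big(\sum_{|T|=s}c_TA_T(Y)\Big)^2\le s!\,\sigma^s\sum_{|T|=s}c_T^2. \tag{15}$$

This is clear for $s=0$. For $s\ge1$ the sum has mean zero, so the Poincaré inequality bounds the left side by

$$\sigma\sum_\alpha E\Big(\sum_{T\ni\alpha}c_TA_{T\setminus\{\alpha\}}(Y)\Big)^2 .$$

Each $T$ is counted $s$ times, and Equation (15) follows by induction.

Fix $\alpha$. Take $c_T=\operatorname{cum}(T\cup\{\alpha\})$ when $\alpha\notin T$, and $c_T=0$ otherwise. Then $\sum c_T^2=E[Y_\alpha\sum c_TA_T(Y)]$. Since $|Y_\alpha|\le1$, the Cauchy–Schwarz inequality and Equation (15) give

$$\sum_{|T|=s,\ \alpha\notin T}\operatorname{cum}(T\cup\{\alpha\})^2\le s!\,\sigma^s. \tag{16}$$

*The family.* We will choose thresholds with $\tau_1=\beta$ and $0<\tau_s\le\tau_{s-1}^2/2$ for $2\le s\le\Delta$. Call a set $S$ with $1\le|S|\le\Delta$ *rare* if $EY^S<\tau_{|S|}$. Let $\mathcal F$ consist of the rare sets that are minimal under inclusion.

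Let $S\in\mathcal F$ have size $s\ge2$, and split it in any way into nonempty parts $S'$ and $S''$. Neither part is rare, so

$$EY^{S'}\,EY^{S''}-EY^S\ge\tau_{s-1}^2/2. \tag{17}$$

The moment–cumulant formula expresses $EY^S$ as the sum, over partitions of $S$, of the product of the cumulants of the blocks. The partitions in which no block meets both parts sum to $EY^{S'}EY^{S''}$. There are at most $C$ other partitions. All cumulants of order at most $\Delta$ are bounded by $C$, because the entries of $Y$ lie in $[0,1]$. Equation (17) therefore implies that some $T\subseteq S$ meets both parts and satisfies

$$|\operatorname{cum}(T)|\ge\tau_{s-1}^2/C .$$

Call any set of size between 2 and $\Delta$ that satisfies this inequality *heavy*. By Equation (16), each index lies in at most $C\sigma^\Delta\tau_{s-1}^{-4}$ heavy sets.

Starting from any $\alpha\in S$, we can build $S$ in at most $s-1$ steps, each of which adjoins a heavy set that meets the part already built. Thus $\alpha$ lies in at most

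$$N_s=\big(C\sigma^\Delta\tau_{s-1}^{-4}\big)^\Delta$$

members of $\mathcal F$ of size $s$. This bound does not involve $\tau_s$. We may therefore define, successively,

$$\tau_s=\min\{\tau_{s-1}^2/2,\ \beta/N_s\},$$

and set $N_1=1$ and $\tau=\tau_\Delta$.

Since $\tau_{s-1}\le1/2$, we have $\tau_s\ge(\tau_{s-1}/\sigma)^C$, and hence $\tau\ge(\beta/\sigma)^C$. A set as in (a) is rare, so it contains a minimal rare set. Part (b) follows from $\sum_sN_s\le\sum_s\beta/\tau_s\le\Delta/\tau$. Part (c) follows from $\sum_sN_s\tau_s\le\Delta\beta$. □

## D Proof of Proposition 6

Let the demands be uniform on $[0,1]$, with production costs 1, holding costs 0 and penalties 2. Meeting a demand with its own product is free, and every substitution costs 2. Equation (13) holds with $\kappa=4$.

Substitution never saves anything, so the recourse cost is $2\sum_j[\zeta_j-x_j]^+$. The optimal decision is $x_j=1/2$, and $z^*=3N/4$.

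Take any partition into $\nu$ cells. Let $\bar\zeta$ be the conditional mean of the cell containing $\zeta$. Since $E\bar\zeta_j=1/2$, the mean value problem has objective value

$$N/2+\sum_jE|\bar\zeta_j-1/2|$$

at $x_j=1/2$. Let $\chi^k\in\{-1,1\}^N$ record the signs of $\bar\zeta-\tfrac12\mathbf 1$ on cell $k$. Then

$$\sum_jE|\bar\zeta_j-1/2|\le E\max_{k\le\nu}\ \chi^k\cdot(\zeta-\tfrac12\mathbf 1).$$

By Hoeffding's lemma, the right side is at most $(\ln\nu)/t+tN/8$ for every $t>0$. It is therefore at most $\sqrt{N\ln\nu/2}$. An optimal value of at least $0.9z^*=0.675N$ requires $\ln\nu\ge2(0.175)^2N>0.06N$. □
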